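# The Limits of Threshold Advice: A Tight log log Gap to SRPT in the M/GI/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lykouris, Shen and Wierman showed that asking a few jobs whether their size exceeds a cutoff matches the heavy-traffic order of SRPT, provided that the service distribution has a regular, lognormal-or-lighter tail. We determine what such queries achieve without that proviso. Consider an M/GI/1 queue at load $\rho$ in which each job may be asked a fixed number of free, exact threshold queries. In the worst case over continuous service distributions, the best achievable mean response time is $(1+o(1))\log\log\frac1{1-\rho}$ times that of SRPT. The lower bound holds for every policy, however it adapts its queries. The upper bound queries a vanishing fraction of jobs, once each, at a random cutoff. If all jobs must share one cutoff, the worst-case ratio is $\Theta(\log\frac1{1-\rho})$. A doubly logarithmic gap also occurs, along a sequence of loads, for one fixed distribution with $-\log\mathbb P(S>x)\sim(\log x)^2$.

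## 1 Introduction

A single server that knows all job sizes minimizes mean response time by running Shortest Remaining Processing Time (SRPT) [11]. A server that knows no sizes can do much worse. With exponential sizes and load $\rho$, every size-oblivious policy loses a factor of order at least $\log\frac1{1-\rho}$ [1]. Under a moment condition, a randomized multilevel policy loses no more than this order [2].

Between these extremes lies the simplest advice that a classifier can give: whether a job's size exceeds a cutoff. Liu, Lykouris, Shen and Wierman [7] showed that such advice can close the gap. Their Sparse Predict and Demote (SPD) policy puts one threshold query to a vanishing fraction of jobs and stays within a constant factor of SRPT in heavy traffic.

That guarantee assumes a lognormal-or-lighter tail and several regularity conditions. The accompanying impossibility theorem concerns two FCFS queues with priorities fixed at arrival, so it does not limit the advice itself. A better scheduler might keep many priority levels, learn from attained service, and choose each cutoff after inspecting the queue. This leads to our question:

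> *Can threshold advice keep a scheduler within a constant factor of SRPT for every service distribution? If not, how large is the loss?*

### 1.1 Our results

Let $\mathcal R_k(\rho)$ be the best ratio to SRPT achievable with at most $k$ free, exact threshold queries per job, in the worst case over continuous service distributions with finite mean. The scheduler knows the distribution, and the worst distribution may depend on $\rho$ and $k$. Using natural logarithms, put
$$
L:=\log\frac1{1-\rho},\qquad \ell:=\max\{0,\ \log L-k\log2\}.
$$
Our main result (Theorems 3.6 and 4.3) is that, uniformly over $k\ge1$ and $\rho\in(0,1)$,
$$
\mathcal R_k(\rho)=\ell\pm O(\log(2+\ell)).
$$
Thus one query per job gives the ratio $(1+o(1))\log L$, and no fixed number of further queries improves the leading term. The ratio is bounded exactly when $k\ge\log_2L-O(1)$. The lower bound (Section 3) applies to all policies. The matching policy (Section 4) ignores the queue when choosing queries, and for $k=1$ it queries at most a $2/L$ fraction of jobs.

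We next show that cutoffs must vary across jobs (Section 5.1). If all jobs are sorted into the same $c$ size intervals, the worst-case ratio is $\Theta(1+L/c)$. Binary SPD uses a single common cutoff, so no tuning of it has a worst-case ratio of smaller order than $L$.

Finally, we hold the distribution fixed (Section 5.2). For every $m>1$, we construct a distribution with $-\log\mathbb P(S>x)\sim(\log x)^m$ on which, for every fixed $k$, the best ratio is $(1/m+o(1))\log L$ along a sequence of loads. The constant $1/m$ is the largest possible for such tails. These examples violate the Matuszewska-index condition in Assumption 1 of [7]. They are therefore consistent with that paper, and show that its guarantee cannot be extended to all lognormal-or-lighter tails by any change of policy.

### 1.2 Our techniques

The lower bound uses a distribution with many widely separated bands of sizes. Each band looks exponential over a range of $2\alpha$ mean lengths. Inside a band, SRPT gains a factor of about $\alpha$ over a policy that has no advice about that band. The bands contribute comparably to the mean response time, and about $L/\alpha$ of them fit at load $\rho$.

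A job's $k$ adaptive queries form a decision tree with fewer than $2^k$ cutoffs. A typical band is therefore cut for only about a $2^k\alpha/L$ fraction of its jobs. Advice helps only once this fraction is roughly $e^{-\alpha}$, which lets us take $\alpha\approx\log(L/2^k)$. To handle queue-dependent policies, we count only the work of recent arrivals. This limits the benefit of each cut, whenever the scheduler chooses to make it.

The upper bound reverses the argument. At each size scale, either attained service already identifies enough work to postpone, or the tail falls so steeply that a small sample of queries does. The number of steep scales is $O(L)$, so each job can be assigned to one at random.

### 1.3 Related work

*Scheduling with few size classes.* The closest work is [7]. We take from it the use of sampling and delayed triggers, and the observation that logarithmic tail decrements can sum to at most $L$. Mitzenmacher [8] analyzes one-bit threshold advice, and Chen and Dong [5] prove heavy-traffic guarantees for two priority classes under tail assumptions. Scully and Harchol-Balter [16] study limited priority levels numerically, and Shahout and Mitzenmacher [18] introduce delayed predictions. The survey [9, Section 2.2] asks how performance varies with the number of advice bits. We answer the worst-case form of that question for threshold bits. We know of no earlier unbounded lower bound for arbitrary schedulers with such advice.

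*Guarantees for all distributions.* Constant ratios are known when every size is estimated within a constant factor, both in the M/GI/1 queue [15] and on adversarial inputs [3], even if the estimate arrives during service [6]. Such an estimate identifies the scale of a job, which a bounded number of thresholds cannot do.

*Tools.* Exponential sizes are the classical hard instance for size-oblivious scheduling [10], and our construction repeats them across scales. The one-job problem in Section 4 is a form of the Gittins game [13]. The resulting policy is a variant of monotonic Gittins [14].

## 2 Model and Preliminaries

Jobs arrive at a preemptive unit-speed server as a Poisson process of rate $\lambda$. Their sizes $S>0$ are i.i.d., independent of the arrivals, with a continuous distribution function $F$ and finite mean. We write $\overline F=1-F$ and $H=-\log\overline F$, and $h$ for the hazard rate when it exists. The load is $\rho=\lambda\mathbb E[S]<1$, and $\varepsilon:=1-\rho$. A job's *age* is the service it has received. We abbreviate $\mathbb E[X\mathbf 1_A]$ to $\mathbb E[X;A]$.

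The system starts empty and holds $N(t)$ jobs at time $t$. We define the mean response time of a policy $\pi$ by
$$
\lambda\mathbb E[T^\pi]:=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[N(u)]\,du.
$$
By Little's law, this is the steady-state mean for SRPT and for the policies we construct.

### 2.1 Threshold Advice

A *threshold query* names a job in the system and a cutoff $b$, and reveals at no cost whether $S>b$. Since ages are known, queries about remaining size are equivalent.

A *$k$-query policy* asks each job at most $k$ queries. It knows $F$ and $\lambda$ and observes arrivals, ages, completions and answers. Its cutoffs, query times and service decisions may be randomized and may depend on the entire history. Set
$$
\mathcal R_k(F,\rho):=\inf_{k\text{-query }\pi}\frac{\mathbb E[T^\pi]}{\mathbb E[T^{\rm SRPT}]},
\qquad
\mathcal R_k(\rho):=\sup_F\mathcal R_k(F,\rho).
$$

A *$c$-class policy* instead fixes $c-1$ cutoffs, knowing $F$ and $\lambda$. It learns at each arrival which of the resulting intervals contains the size, and may schedule arbitrarily. We denote the corresponding worst-case ratio by $\mathcal C_c(\rho)$.

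### 2.2 Response-Time Formulas

Define
$$
z(x):=\varepsilon+\lambda\mathbb E[S;S>x],\qquad
g(x):=\varepsilon+\lambda\mathbb E[(S-x)^+],\qquad
v(x):=\lambda\mathbb E[\min\{S,x\}^2].
$$
Here $z(x)$ is the slack left by jobs of size at most $x$. The formula of Schrage and Miller [12] is
$$
\mathbb E[T^{\rm SRPT}]
=\mathbb E\!\left[\frac{v(S)}{2z(S)^2}\right]+\int_0^\infty\frac{\overline F(x)}{z(x)}\,dx
=\frac1\lambda\int_0^\infty\frac{v(x)}{2z(x)}\,\frac{dx}{x^2}. \tag{1}
$$
The second equality is integration by parts, using $dv=2\lambda x\overline F\,dx$ and $dz=-\lambda x\,dF$. Similarly, since $\lambda x^2\overline F(x)\le v(x)$,
$$
\mathbb E\!\left[\frac S{z(S)}\right]
=\int_0^\infty\frac{\overline F(x)}{z(x)}\,dx+\mathbb E\!\left[\frac{\lambda S^2\overline F(S)}{z(S)^2}\right]
\le2\,\mathbb E[T^{\rm SRPT}]. \tag{2}
$$

We also use the following case of the SOAP formula.

**Proposition 2.1** (Multilevel queues [17, Theorem 5.5]). *Suppose that jobs pass through priority levels $1,2,\dots$ in order, with i.i.d. trajectories independent of the arrivals. The server works on the earliest arrival in the lowest occupied level. Let $X_j$ be a job's total service in levels $1,\dots,j$, let $\rho_j=\lambda\mathbb E[X_j]$, and let $\rho_0=0$. A job of size $s$ that finishes in level $j$ has mean response time*
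$$
\frac{\lambda\mathbb E[X_j^2]}{2(1-\rho_j)(1-\rho_{j-1})}+\frac s{1-\rho_{j-1}}.
$$

## 3 The Limits of Threshold Queries

Throughout this section, $\alpha$ exceeds a sufficiently large absolute constant. All implicit constants are absolute.

### 3.1 Staircase Distributions

Given an integer $K\ge1$ and a scale $R_1>0$, set
$$
R_i:=R_1e^{\alpha(i-1)},\qquad x_0:=R_1/\alpha,\qquad x_i:=x_{i-1}+2\alpha R_i.
$$
For $1\le i\le K$, we call $B_i:=(x_{i-1},x_i]$ the $i$th *band*.

**Definition 3.1** (Staircase). The pair $(F,\rho)$ is an *$(\alpha,K)$-staircase* if $F$ has a density and:

- **(S1)** $h\ge1/R_i$ on each $B_i$, and $\sum_{i=1}^K\int_{B_i}(h-1/R_i)\le1/\alpha$.
- **(S2)** $\overline F(x)\ge\min\{\frac12,\overline F(x_0)(x_0/x)^3\}$ for $x\le x_0$, and $\overline F(x)\le\overline F(x_K)(x_K/x)^3$ for $x\ge x_K$.
- **(S3)** $\varepsilon=\lambda R_{K+1}\overline F(x_K)$.

The first condition makes each band nearly exponential. The second makes sizes outside the bands negligible, and the third chooses the load. Define
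$$
w_i:=\frac{\lambda\mathbb E[S^2;S\le x_i]}{2z(x_i)},\qquad Q_i:=\frac{w_i}{R_i},\qquad Q:=\sum_{i=1}^KQ_i.
$$
The quantity $w_i$ is the mean workload of a queue fed only by jobs of size at most $x_i$. It takes $Q_i$ jobs of remaining size $R_i$ to hold this work. SRPT holds it in jobs about $\alpha$ times larger, as the next lemma shows (proof in Appendix A.1).

**Lemma 3.2** (Staircase estimates). *For a staircase and $1\le i\le K$:*

*(a) $x_{i-1}\le R_i/\alpha$, $\ x_i\le w_i$, and $z(x_{i-1})\le2e^\alpha z(x_i)$.*

*(b) $Q_i=(1+O(1/\alpha))\,e^\alpha(i+\kappa)$, where $\kappa\ge0$ does not depend on $i$.*

*(c) $\lambda\mathbb E[T^{\rm SRPT}]\le(1+O(1/\alpha))\,Q/(\alpha-3\log\alpha)$.*

### 3.2 A Lower Bound for Every Policy

Let job $j$ have arrival time $A_j$, size $S_j$, and remaining size $Y_j(t)$ at time $t\ge A_j$. Almost all of the workload $w_i$ survives if we discount each job by the time since its arrival (proof in Appendix A.2).

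**Lemma 3.3** (Work of recent arrivals). *For each band of a staircase there is a rate $\theta_i\ge z(x_i)/(\alpha w_i)$ such that, under every policy,*
$$
W_i(t):=\sum_{j:A_j\le t}e^{-\theta_i(t-A_j)}\,Y_j(t)\,\mathbf 1\{S_j\le x_i\}
$$
*satisfies $\liminf_{t\to\infty}\mathbb E[W_i(t)]\ge(1-2/\alpha)w_i$.*

We now describe what a policy can learn about one job. The *environment* $\mathcal E_j$ of job $j$ consists of all arrival times, all other sizes, and the policy's random seed. It is independent of $S_j$.

Fix $\mathcal E_j$ and a $k$-query policy. For each string of answers, consider the run in which job $j$ never completes and its queries receive those answers. The cutoff of each query to $j$ is determined by the preceding answers. Hence these runs use at most $2^k-1$ cutoffs for $j$ in total. We say that $j$ *cuts* band $i$ if one of these cutoffs lies in $(x_{i-1},x_i)$. This event depends only on $\mathcal E_j$. For a $c$-class policy, we use the common cutoffs in this definition.

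**Lemma 3.4** (The value of a cut). *Let $(F,\rho)$ be a staircase and $I\subseteq\{1,\dots,K\}$. If every job cuts at most $d$ bands in $I$ under $\pi$, then*
$$
(1+3/\alpha)\,\lambda\mathbb E[T^\pi]\ge(1-2/\alpha)\sum_{i\in I}Q_i-2d\alpha e^\alpha\max_iQ_i.
$$

*Proof.* Condition on $\mathcal E_j$ and fix $t\ge A_j$. Suppose that $j$ does not cut band $i$. All sizes in $B_i$ then produce the same answers, and hence the same run until $j$ completes. So there is a number $a$, determined by $\mathcal E_j$, $i$ and $t$, such that $Y_j(t)=(S_j-a)^+$ whenever $S_j\in B_i$.

Conditioned on lying in $B_i$, the size has hazard rate at least $1/R_i$ there. Its mean residual at any age is thus at most $x_{i-1}+R_i$. By Lemma 3.2(a),
$$
\mathbb E[Y_j(t);S_j\in B_i\mid\mathcal E_j]\le(1+1/\alpha)R_i\,\mathbb P(Y_j(t)>0,\ S_j\in B_i\mid\mathcal E_j).
$$
If $j$ does cut band $i$, we bound the left side by $\mathbb E[S;S\in B_i]$.

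A job also contributes to $W_i$ for the bands above its size. Since $x_{i-1}\le R_i/\alpha$ and the $R_i$ grow geometrically,
$$
\sum_{i:\,x_{i-1}\ge S_j}\frac{Y_j(t)}{R_i}\le\frac2\alpha\,\mathbf 1\{Y_j(t)>0\}.
$$
The bands are disjoint and the discount factors are at most one. Summing over jobs and bands therefore gives
$$
\sum_{i\in I}\frac{\mathbb E[W_i(t)]}{R_i}
\le\Bigl(1+\frac3\alpha\Bigr)\mathbb E[N(t)]
+\mathbb E\sum_{j:A_j\le t}\ \sum_{\substack{i\in I\\ j\text{ cuts }i}}e^{-\theta_i(t-A_j)}\frac{\mathbb E[S;S\in B_i]}{R_i}.
$$

Integrate over $t\in[0,t_0]$. By Lemmas 3.2(a) and 3.3, each pair $(j,i)$ in the last sum contributes at most
$$
\frac{\mathbb E[S;S\in B_i]}{\theta_iR_i}\le\frac{z(x_{i-1})}\lambda\cdot\frac{\alpha Q_i}{z(x_i)}\le\frac{2\alpha e^\alpha Q_i}\lambda.
$$
The expected number of such pairs is at most $d\lambda t_0$. Divide by $t_0$, let $t_0\to\infty$, and apply Lemma 3.3 to the left side. ∎

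**Proposition 3.5** (Staircases are hard). *On an $(\alpha,K)$-staircase:*

*(a) If $K\ge2^k\alpha^2e^\alpha$, then $\mathcal R_k(F,\rho)\ge\alpha-3\log\alpha-O(1)$.*

*(b) If $K\ge2c$, then every $c$-class policy has ratio at least $\alpha/6$ to SRPT.*

*Proof.* For (a), Lemma 3.2(b) gives $\max_iQ_i\le3Q/K$. Lemma 3.4, with all bands and $d=2^k$, yields $\lambda\mathbb E[T^\pi]\ge(1-O(1/\alpha))Q$.

For (b), let $I$ consist of the uncut bands and take $d=0$. There are at least $K/2$ of them, so $\sum_{i\in I}Q_i\ge Q/5$ by Lemma 3.2(b).

In both cases, divide by the bound in Lemma 3.2(c). ∎

It remains to build a staircase at a prescribed load. Take $R_1=1$. Let the hazard rate be $1$ below $x_0$, $1/R_i$ on $B_i$, and $1/R_K$ above $x_K$. Conditions (S1) and (S2) hold, and $1\le\mathbb E[S]\le1+O(1/\alpha)$. Condition (S3) reads
$$
\log\frac\rho{1-\rho}=\alpha K+\frac1\alpha+\log\mathbb E[S].
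$$
The right side is continuous in $\alpha$ and lies in $[\alpha K,\alpha K+1]$. The left side lies in $[L-1,L]$ when $\rho\ge1/2$. By the intermediate value theorem, whenever $L/K$ is sufficiently large,
$$
\text{there is an }(\alpha,K)\text{-staircase at load }\rho\text{ with }L/K-2\le\alpha\le L/K. \tag{3}
$$

**Theorem 3.6** (Threshold queries cannot match SRPT). *For all $k\ge1$ and $\rho\in(0,1)$,*
$$
\mathcal R_k(\rho)\ge\ell-O(\log(2+\ell)).
$$

*Proof.* We may assume that $\ell$ is large, so $L=2^ke^\ell$. Apply (3) with $K=\lceil L/(\ell-3\log\ell)\rceil$. Since $L\ge e^\ell$, we obtain
$$
\ell-3\log\ell-3\le\alpha\le\ell-3\log\ell.
$$
Hence $2^k\alpha^2e^\alpha\le L/\ell\le K$, and Proposition 3.5(a) applies. ∎

## 4 Random Cutoffs: Sparse Queries Attain the Bound

We first reduce the design of a scheduler to a problem about one job. We then find the scales at which that problem needs advice.

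### 4.1 From One Job to the Queue

In a *query plan*, each job draws an option $J$ from a finite set, independently of everything else. The option specifies a trigger age $t_J\in[0,\infty]$ and a question about the job's size with finitely many answers. The answer is revealed if the job reaches age $t_J$ unfinished. The job's *label* $C$ consists of its option and its answer, whether or not the answer is ever revealed.

A *checkpoint* assigns an age $a_C\in[0,\infty]$ to each label. For each option $J$, the ages of its labels must be all equal or all at least $t_J$. This ensures that the scheduler can tell when a job reaches its checkpoint. With $\tau:=\min\{S,a_C\}$, put
$$
y:=\mathbb E[S-\tau],\qquad n:=\mathbb P(\tau<S),\qquad\psi(r):=\sup_{\text{checkpoints}}(y-rn).
$$
Demoting jobs at the checkpoint postpones $y$ units of work and $n$ jobs per arrival. So $\psi(r)$ is the best net gain when each postponed job costs $r$. With known sizes, it would equal $\mathbb E[(S-r)^+]$.

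**Lemma 4.1** (From checkpoints to response time). *Let $\Lambda\ge2$. Suppose that a query plan satisfies*
$$
\varepsilon+\lambda\psi(x/\Lambda)\ge(1-1/\Lambda)\,g(x)\qquad\text{for all }x>0. \tag{4}
$$
*Then some multilevel policy using this plan has mean response time at most $(\Lambda+O(\log\Lambda))\,\mathbb E[T^{\rm SRPT}]$.*

For each $x$, condition (4) provides a checkpoint that creates almost the slack $z(x)$ while postponing at most $\Lambda\overline F(x)$ jobs per arrival. These checkpoints can be nested and used as priority levels. Appendix B gives the proof.

### 4.2 Where Are Queries Needed?

Fix $\Lambda\ge20$. For $x>0$, write $r=x/\Lambda$. The checkpoint that stops every job at age $a$ uses no advice and has
$$
\varepsilon+\lambda(y-rn)=g(a)+rg'(a).
$$
Call $x$ *steep* if this quantity is below $(1-1/\Lambda)g(x)$ for all $a\in[0,x]$. Every plan satisfies (4) at the points that are not steep. Let $\mathcal T$ be the set of $t\in\{2^j:j\in\mathbb Z\}$ for which $[\Lambda t,2\Lambda t)$ contains a steep point.

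**Lemma 4.2** (Steep scales are few and easy to sample).

*(a) Each $t\in\mathcal T$ satisfies $g(\Lambda t/2)\ge e^{\Lambda/3}g(2\Lambda t)$, and $|\mathcal T|\le6L/\Lambda$.*

*(b) $\sum_{t\in\mathcal T}\overline F(t)\le\Lambda$.*

*(c) Let $q\ge\Lambda e^{3-\Lambda}$. Suppose that, for each $t\in\mathcal T$, a job has probability at least $q$ of drawing an option whose trigger is at most $t$ and whose answer determines whether $S>3t$. Then (4) holds.*

*Proof.* Let $x\in[\Lambda t,2\Lambda t)$ be steep, so that $t\le r<2t$. The function $D(a)=g(a)-(1-1/\Lambda)g(x)$ satisfies $D+rD'<0$ on $[0,x]$ and $D(x)=g(x)/\Lambda$. Thus $e^{a/r}D(a)$ decreases, and
$$
g(a)\ge\frac{e^{(x-a)/r}}\Lambda\,g(x),\qquad0\le a\le x. \tag{5}
$$

(a) Taking $a=x/2$ and using $e^{\Lambda/6}\ge\Lambda$ gives $g(x/2)\ge e^{\Lambda/3}g(x)$. Monotonicity of $g$ gives the first claim. The intervals $[\Lambda t/2,2\Lambda t)$ cover each point at most twice, and $\log g$ falls by $L$ in total. Hence $|\mathcal T|\Lambda/3\le2L$.

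(b) We have
$$
\tfrac12\lambda x\overline F(x/2)\ge g(x/2)-g(x)\ge g(x)\ge\lambda x\overline F(2x).
$$
Therefore $\overline F(4\Lambda t)\le\overline F(t)/2$. Along the increasing enumeration of $\mathcal T$, the value of $\overline F$ thus halves within every $\lceil\log_2(4\Lambda)\rceil$ steps. The sum is at most $2\lceil\log_2(4\Lambda)\rceil\le\Lambda$.

(c) Stop a job at age $t$ if it drew such an option and $S>3t$. Stop no other job. Since $t+r\le3t\le3r$, this checkpoint has $y-rn\ge q\,\mathbb E[(S-3r)^+]$. By (5),
$$
\varepsilon+\lambda\psi(r)\ge q\,g(3r)\ge\frac{qe^{\Lambda-3}}\Lambda\,g(x)\ge g(x).\qquad∎
$$

**Theorem 4.3** (Random cutoffs attain the lower bound). *For every continuous $F$ with finite mean, every $\rho\in(0,1)$ and every $k\ge1$, there is a $k$-query policy $\pi$ with*
$$
\mathbb E[T^\pi]\le\bigl(\ell+O(\log(2+\ell))\bigr)\,\mathbb E[T^{\rm SRPT}].
$$
*It queries each job with probability at most $\min\{1,2^k/L\}$.*

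*Proof.* Set $\Lambda=\ell+2\log(\ell+20)+20$ and $q=e^{-\ell}/\Lambda$. Then $e^{\Lambda-3-\ell}\ge\Lambda^2$, so $q\ge\Lambda e^{3-\Lambda}$.

Split $\mathcal T$ into as few blocks of at most $2^k-1$ elements as possible. By Lemma 4.2(a), the number of blocks is at most $1+12e^\ell/\Lambda\le1/q$. Each job draws each block with probability $q$. With the remaining probability it is never queried.

The trigger for a block is its smallest element. At that age, binary search locates the job's size among the cutoffs $3t$, for $t$ in the block, using at most $k$ queries.

Lemmas 4.2(c) and 4.1 give the response-time bound. By Lemma 4.2(b), a job is queried with probability at most $q\Lambda=e^{-\ell}$. ∎

## 5 Extension to Common Cutoffs and Fixed Distributions

### 5.1 What If All Jobs Share Their Cutoffs?

The policy above gives different jobs different cutoffs. Without this freedom, the loss is exponentially larger.

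**Theorem 5.1** (Common size classes). *Uniformly over $c\ge2$ and $\rho\in(0,1)$, we have $\mathcal C_c(\rho)=\Theta(1+L/c)$.*

*Proof.* For the upper bound, take $\Lambda=20+6L/(c-1)$. Lemma 4.2(a) gives $|\mathcal T|\le c-1$. Use the cutoffs $\{3t:t\in\mathcal T\}$ for every job at arrival. Then Lemma 4.2(c) applies with $q=1$, and Lemma 4.1 gives the ratio $O(\Lambda)$.

For the lower bound, the ratio is always at least one. When $L/c$ is large, apply (3) with $K=2c$ and then Proposition 3.5(b). ∎

### 5.2 A Fixed Distribution with a Light Tail

The distributions in Theorem 3.6 change with the load, whereas [7] fixes the distribution and lets $\rho\uparrow1$. We obtain a result in that setting by placing infinitely many staircases in one tail. In the terminology of [7], the tails below are intermediate for $1<m<2$ and lognormal-or-lighter for $m\ge2$.

**Theorem 5.2** (A fixed distribution suffices). *Fix $m>1$. Every continuous $F$ with $H(x)\sim(\log x)^m$ satisfies*
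$$
\limsup_{\rho\uparrow1}\frac{\mathcal R_k(F,\rho)}{\log\log\frac1{1-\rho}}\le\frac1m\qquad\text{for every }k\ge1.
$$
*There is such an $F$, with a continuous positive hazard rate on $(0,\infty)$, for which equality holds for every $k$.*

*Proof.* **Upper bound.** For any $\Lambda\ge20$ and $t\in\mathcal T$, Lemma 4.2(a) implies $g(\Lambda t/2)\ge2\varepsilon$ and $g(2\Lambda t)\le1/2$. Since $\log\mathbb E[(S-x)^+]\sim-(\log x)^m$, the first inequality gives $\log(\Lambda t)\le O(L^{1/m})$. Since $g(x)\ge1-\lambda x$, the second gives $\Lambda t\ge\mathbb E[S]/4$.

Thus $|\mathcal T|\le K_0$ for some $K_0=\Theta(L^{1/m})$ that does not depend on $\Lambda$. Take $\Lambda=\log K_0+2\log(\log K_0+20)+20$. Let each job draw each $t\in\mathcal T$ with probability $1/K_0$ and ask at age $t$ whether $S>3t$. Lemmas 4.2(c) and 4.1 give the ratio $(1/m+o(1))\log L$.

**Construction.** Begin with the hazard rate of $H_0(x)=(\log(1+x))^m$. For every sufficiently large integer $j$, place a staircase with
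$$
\alpha=j,\qquad K=\lceil j^3e^j\rceil,\qquad\log x_0=\xi_j:=j^5e^j.
$$
It ends at $\log x_K=\xi_j+O(\xi_j/j)$. Since $\xi_{j+1}\ge e\,\xi_j$, the gap before the next staircase has logarithmic length at least $\xi_{j+1}/2$.

Replace the hazard rate by $1/R_i$ on each band. Then make it continuous by raising it near its jumps, adding at most $1/j$ to its integral for staircase $j$. Condition (S1) holds. Staircase $j$ changes $H-H_0$ by $O(\xi_j^m/j)$. These amounts grow geometrically, so $H(x)\sim(\log x)^m$.

To verify (S2), consider $\Phi(x)=H(x)-3\log x$. It suffices to show that $\Phi(x)\le\Phi(x_0)$ between the median and $x_0$, and that $\Phi(x)\ge\Phi(x_K)$ beyond $x_K$. Within staircase $j$, the function $\Phi$ varies by $O(\xi_j/j)$. In the gaps $xh(x)\ge4$, so $\Phi$ increases there. Across the gap after staircase $j$ it gains at least $\xi_{j+1}/2$, which exceeds its variation in the two adjacent staircases together. Finally, $\Phi$ is bounded between the median and the first staircase. Both inequalities therefore hold for all large $j$.

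**The loads.** Define $\rho_j$ by (S3) for staircase $j$. Then
$$
\log\frac{\rho_j}{1-\rho_j}=H(x_K)-\log R_{K+1}+\log\mathbb E[S]\sim\xi_j^m.
$$
So $\rho_j\to1$, and $\log L\sim mj$ along this sequence. Once $j\ge2^k$, Proposition 3.5(a) gives $\mathcal R_k(F,\rho_j)\ge j-O(\log j)$. ∎

## 6 Concluding Remarks

Over all continuous service distributions, a fixed number of threshold queries per job leaves a gap of $(1+o(1))\log\log\frac1{1-\rho}$ to SRPT. Random cutoffs and delayed triggers attain this bound while querying a vanishing fraction of jobs.

The obstruction comes from the form of the question. Suppose that each job instead reveals the parity of $\lceil\log_2S\rceil$ on arrival. Given $x$, stop the job at the age $a=2^i\in[x/8,x/2)$ for which $i$ has that parity. A surviving job has $S>2a$, so $S-a-x/8\ge(S-x)^+$. Lemma 4.1 then applies with $\Lambda=8$ and gives a constant ratio. Unlike a threshold bit, however, this bit requires a predictor that resolves sizes at every scale.

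Three directions remain. First, our bounds leave an additive gap of order $\log(2+\ell)$, within which queue-dependent queries might help. Second, the policy of Section 4 uses the service distribution, and we have not determined the best ratio without that knowledge. Third, our lower bounds extend to queries that consume server time, because a policy may idle, but our upper bounds treat queries as free.

## References

[1] N. Bansal. On the average sojourn time under M/M/1/SRPT. *Operations Research Letters*, 2005.

[2] N. Bansal, B. Kamphorst and B. Zwart. Achievable performance of blind policies in heavy traffic. *Mathematics of Operations Research*, 2018.

[3] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela and K. Pruhs. Semi-clairvoyant scheduling. *Theoretical Computer Science*, 2004.

[4] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[5] Y. Chen and J. Dong. Scheduling with service-time information: The power of two priority classes. arXiv:2105.10499, 2021.

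[6] A. Gupta, H. Kaplan, A. Lindermayr, J. Schlöter and S. Yingchareonthawornchai. Better late than never: Online flow time scheduling with online estimates. arXiv:2609.07402, 2026.

[7] C. Liu, T. Lykouris, J. Shen and A. Wierman. Sparse Predict and Demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.

[8] M. Mitzenmacher. Queues with small advice. *ACDA*, 2021.

[9] M. Mitzenmacher and R. Shahout. Queueing, predictions, and LLMs: Challenges and open problems. arXiv:2503.07545, 2025.

[10] R. Motwani, S. Phillips and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 1994.

[11] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 1968.

[12] L. Schrage and L. Miller. The queue M/G/1 with the shortest remaining processing time discipline. *Operations Research*, 1966.

[13] Z. Scully, I. Grosof and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS*, 2020.

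[14] Z. Scully, I. Grosof and M. Harchol-Balter. Optimal multiserver scheduling with unknown job sizes in heavy traffic. *Performance Evaluation*, 2021.

[15] Z. Scully, I. Grosof and M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. *ITCS*, 2022.

[16] Z. Scully and M. Harchol-Balter. How to schedule near-optimally under real-world constraints. arXiv:2110.11579, 2021.

[17] Z. Scully, M. Harchol-Balter and A. Scheller-Wolf. SOAP: One clean analysis of all age-based scheduling policies. *POMACS*, 2018.

[18] R. Shahout and M. Mitzenmacher. SkipPredict: When to invest in predictions for scheduling. arXiv:2402.03564, 2024.

[19] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

## Appendix A: Proofs for Staircases (Section 3)

### A.1 Staircase Estimates (Lemma 3.2)

Write $M=e^\alpha$, and write $a\approx b$ for $a=(1+O(1/\alpha))b$. Since $M\ge3\alpha^2$, induction gives $x_i\le3\alpha R_i\le R_{i+1}/\alpha$ for $i\ge1$.

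**Loads and second moments.** By (S1), uniformly over $i$ and $x\in[x_{i-1},x_i]$,
$$
\overline F(x)\approx\overline F(x_0)\,M^{-2(i-1)}e^{-(x-x_{i-1})/R_i}.
$$
Put $u_i=\lambda R_{i+1}\overline F(x_i)$ for $0\le i\le K$, and $V=R_1u_0$. Then $u_i\approx u_0M^{-i}$ and $R_{i+1}u_i\approx V$. Condition (S3) says that $u_K=\varepsilon$.

For $p=1,2$, we have
$$
\mathbb E[S^p;S\in B_i]=x_{i-1}^p\overline F(x_{i-1})-x_i^p\overline F(x_i)+p\int_{B_i}x^{p-1}\overline F(x)\,dx.
$$
The boundary terms are smaller than the integral by a factor $O(1/\alpha)$, so
$$
\lambda\mathbb E[S;S\in B_i]\approx u_{i-1},\qquad\lambda\mathbb E[S^2;S\in B_i]\approx2V.
$$
By (S2),
$$
\lambda\mathbb E[S;S>x_K]\le\tfrac32\lambda x_K\overline F(x_K)=O(u_K/\alpha),\qquad
\lambda\mathbb E[S^2;S>x_K]\le3\lambda x_K^2\overline F(x_K)=O(V/\alpha^2).
$$

Let $v_i=\lambda\mathbb E[S^2;S\le x_i]$. Summing over bands gives $z(x_i)\approx u_i$ and $v_i\approx v_0+2iV$. Therefore
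$$
Q_i=\frac{v_i}{2R_iz(x_i)}\approx M\Bigl(i+\frac{v_0}{2V}\Bigr),
$$
which is (b). In particular, $w_i\ge MR_i/2\ge x_i$. Also $z(x_{i-1})/z(x_i)\approx M$, which completes (a).

**The SRPT integral.** Put $\alpha'=\alpha-3\log\alpha$. We split the last integral in (1) over $(0,x_0]$ and the intervals
$$
I_i=(R_i/\alpha,\ \alpha'R_i],\qquad I_i'=(\alpha'R_i,\ R_{i+1}/\alpha],
$$
with $I_K'$ extended to infinity. On $I_i\cup I_i'$ we have $v(x)\le v_i+O(V/\alpha^2)\approx v_i$.

On $I_i'$ with $i<K$, we have $z(x)\ge z(x_i)-u_i/\alpha\approx z(x_i)$. On $I_K'$, we have $z(x)\ge\varepsilon\approx z(x_K)$. So $I_i'$ contributes at most $(1+O(1/\alpha))Q_i/\alpha'$.

On $I_i$,
$$
z(x)\ge\lambda\alpha'R_i\overline F(\alpha'R_i)\ge\alpha'e^{-\alpha'-1/\alpha}u_{i-1}\ge\alpha^3z(x_i).
$$
So $I_i$ contributes $O(Q_i/\alpha^2)$.

On $(0,x_0]$, first consider the points with $\overline F(x)\ge1/2$. There $z(x)\ge\varepsilon+\rho\overline F(x)\ge1/2$. Since $\int_0^\infty v(x)/(2x^2)\,dx=\rho$, these points contribute at most $2=O(Q_1/M)$. At the other points, (S2) gives
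$$
x^2z(x)\ge\lambda x^3\overline F(x)\ge\lambda x_0^3\overline F(x_0)=x_0V/\alpha^2.
$$
As $v(x)=O(v_1)$ there, they contribute $O(\alpha^2v_1/V)=O(\alpha^2Q_1/M)$.

The whole integral is thus at most $(1+O(1/\alpha))Q/\alpha'+O(Q/\alpha^2)$, which proves (c). ∎

### A.2 Work of Recent Arrivals (Lemma 3.3)

Fix $i$. Write $\widetilde S=S\mathbf 1\{S\le x_i\}$, $s=z(x_i)$, $w=w_i$ and $\eta=1/(\alpha w)$. Define
$$
\theta_i:=\eta-\lambda\mathbb E[1-e^{-\eta\widetilde S}]=s\eta+b\eta^2,\qquad
b:=\lambda\eta^{-2}\,\mathbb E[e^{-\eta\widetilde S}-1+\eta\widetilde S].
$$
By Lemma 3.2(a), $\eta\widetilde S\le1/\alpha$. Taylor's theorem then gives $(1-1/\alpha)sw\le b\le sw$. In particular, $\theta_i\ge s/(\alpha w)$.

Let $\zeta$ be an independent exponential variable of rate $\theta_i$. Then $W_i(t)$ is the average over $\zeta$ of the work remaining in jobs of size at most $x_i$ that arrived during $[t-\zeta,t]$. For each $u\le\min\{\zeta,t\}$, this work is at least the total size of such jobs arriving during $[t-u,t]$, minus $u$. By monotone convergence,
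$$
\liminf_{t\to\infty}\mathbb E[W_i(t)]\ge\mathbb E\sup_{u\le\zeta}\,(P(u)-u),
$$
where $P$ is a compound Poisson process with rate $\lambda$ and jumps $\widetilde S$.

We evaluate the right side by a standard fluctuation argument [4, Chapter VII]. The process $u-P(u)$ has no upward jumps, and $e^{\eta(u-P(u))-\theta_iu}$ is a martingale. Optional stopping shows that $u-P(u)$ reaches a level $a>0$ before time $\zeta$ with probability $e^{-\eta a}$. Its supremum up to $\zeta$ thus has mean $1/\eta$. By time reversal,
$$
\mathbb E\sup_{u\le\zeta}\,(P(u)-u)
=\mathbb E[P(\zeta)-\zeta]+\frac1\eta
=\frac1\eta-\frac s{\theta_i}
=\frac b{s+b\eta}
\ge\frac{1-1/\alpha}{1+1/\alpha}\,w
\ge\Bigl(1-\frac2\alpha\Bigr)w.\qquad∎
$$

## Appendix B: From Checkpoints to Response Time (Lemma 4.1)

Put $\beta=1-1/\Lambda$. For a checkpoint $\mathbf a=(a_C)$, write $\Psi_r(\mathbf a)=y(\mathbf a)-rn(\mathbf a)$. Call $\mathbf a$ *$r$-optimal* if it maximizes $\Psi_r$. Never stopping gives $\psi(r)\ge0$.

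**Nested optimal checkpoints.** We use the usual lattice argument [19]. The checkpoints form a compact set that is closed under coordinatewise minima and maxima. The function $\Psi_r$ is a sum of functions of single coordinates, and it is continuous because $F$ is. If $r\le r'$, $\mathbf a$ is $r$-optimal and $\mathbf a'$ is $r'$-optimal, then
$$
\Psi_{r'}(\mathbf a\vee\mathbf a')-\Psi_{r'}(\mathbf a')
=\Psi_{r'}(\mathbf a)-\Psi_{r'}(\mathbf a\wedge\mathbf a')
\ge\Psi_r(\mathbf a)-\Psi_r(\mathbf a\wedge\mathbf a')\ge0.
$$
Hence there is a greatest $r$-optimal checkpoint $\mathbf a(r)$, and it is nondecreasing in $r$. Both of its one-sided limits at $r$ are $r$-optimal by continuity, so $\mathbf a(r+)=\mathbf a(r)$.

As $r\downarrow0$, the value $y(\mathbf a(r))$ tends to $\mathbb E[S]$, because $\psi(r)\ge\mathbb E[S]-r$. As $r\to\infty$ it tends to zero, because $n(\mathbf a(r))\le\mathbb E[S]/r$.

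For each $x>0$ we now define a randomized checkpoint, with stopped age $\tau_x$. If $\beta z(x)\le\varepsilon$, it never stops. Otherwise, let $r=r(x)$ be the least price with $\varepsilon+\lambda y(\mathbf a(r))\le\beta z(x)$. Mix $\mathbf a(r-)$ and $\mathbf a(r)$ so that
$$
\varepsilon+\lambda y=\beta z(x),
$$
using $\mathbf a(r)$ if the two have the same $y$. Each job uses a single independent uniform variable for all of these mixtures. This makes its checkpoint age nondecreasing in $x$.

In the second case, optimality and (4) give
$$
\beta z(x)-\lambda rn=\varepsilon+\lambda\psi(r)\ge\beta g(\Lambda r)\ge\beta\bigl(z(x)-\lambda\Lambda r\overline F(x)\bigr).
$$
The last step uses $(S-\Lambda r)^+\ge(S-\Lambda r)\mathbf 1\{S>x\}$. Therefore, in both cases,
$$
\mathbb P(\tau_x<S)\le\Lambda\overline F(x),\qquad1-\lambda\mathbb E[\tau_x]\ge\beta z(x). \tag{6}
$$

**The policy.** Use one priority level for each $x\in\{\delta,2\delta,\dots\}$. A job's total service in the levels up to $x$ is $\min\{x,\tau_x\}$. This amount has second moment at most $v(x)/\lambda$ and leaves slack at least $\beta z(x)$. Let
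$$
X:=\max\bigl\{S,\ \inf\{x:\tau_x=S\}\bigr\}.
$$
A job finishes in a level at most $X+\delta$. We apply Proposition 2.1 and let $\delta\downarrow0$. Dominated convergence applies because $z\ge\varepsilon$, $v(x)\le\rho x$, and $X-S$ is bounded. We obtain
$$
\limsup_{\delta\downarrow0}\mathbb E[T]\le\frac1{\beta^2}\left(\mathbb E\!\left[\frac{v(X)}{2z(X)^2}\right]+\mathbb E\!\left[\frac S{z(X)}\right]\right). \tag{7}
$$

**The waiting term.** By (6), $\mathbb P(X>x)\le(\Lambda+1)\overline F(x)$. The function $v/(2z^2)$ is nondecreasing and vanishes at zero. By (1), the first expectation in (7) is at most $(\Lambda+1)\mathbb E[T^{\rm SRPT}]$.

**The residence term.** If $S\le x<X$, then $\tau_x<S$. Since $d(1/z)=\lambda x\,dF/z^2$,
$$
\mathbb E\!\left[\frac S{z(X)}\right]\le\mathbb E\!\left[\frac S{z(S)}\right]+\int_0^\infty\lambda\mathbb E[S;\tau_x<S]\,\frac{x\,dF(x)}{z(x)^2}. \tag{8}
$$

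The integrand vanishes unless $\beta z(x)>\varepsilon$. Fix such an $x$, with its price $r$, and put $\Gamma(a)=\mathbb E[(\tau_x-a)^+]$. Capping the checkpoint at age $a$ raises $y$ by $\Gamma(a)$ and raises $n$ by at most $\mathbb P(\tau_x>a)$. Optimality thus gives $\Gamma(a)\le r\,\mathbb P(\tau_x>a)$, so $e^{a/r}\Gamma(a)$ is nonincreasing.

Take $a_0=r\log(1+x/r)\le x$. Then
$$
x\,\Gamma(a_0)=\int_0^{a_0}e^{(a_0-a)/r}\,\Gamma(a_0)\,da\le\int_0^x\mathbb E[(S-a)^+]\,da\le\frac{v(x)/2+xz(x)}\lambda.
$$
Moreover, $\lambda nr\le\lambda y\le z(x)$ because $\psi\ge0$, and $\lambda nx\le\Lambda z(x)$ by (6). The function $(p,p')\mapsto p\log(1+p'/p)$ increases in both arguments, so $\lambda na_0\le z(x)\log(1+\Lambda)$. Combining these bounds,
$$
\lambda\mathbb E[S;\tau_x<S]\le\lambda\bigl(y+na_0+\Gamma(a_0)\bigr)\le\bigl(2+\log(1+\Lambda)\bigr)z(x)+\frac{v(x)}{2x}.
$$
Substituting into (8) and using (1) and (2) gives
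$$
\mathbb E\!\left[\frac S{z(X)}\right]\le\bigl(7+2\log(1+\Lambda)\bigr)\,\mathbb E[T^{\rm SRPT}].
$$

The right side of (7) is therefore at most $\beta^{-2}(\Lambda+8+2\log(1+\Lambda))\,\mathbb E[T^{\rm SRPT}]$. Since $\beta^{-2}=1+O(1/\Lambda)$, a sufficiently small $\delta$ proves the lemma. ∎
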